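# Complete Graphical Criteria for Generic Counterfactual Identifiability under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangular monotonic structural causal models (TM-SCMs) without hidden confounding are identifiable up to exogenous isomorphism, and hence on the whole counterfactual layer. We determine what is identifiable when confounding is present. For smooth TM-SCMs on an arbitrary causal diagram, we give a polynomial-time graphical criterion. It is necessary and sufficient for a counterfactual outcome, or an interventional distribution, to be identified for generic mechanisms and every exogenous distribution. We then drop monotonicity and give complete criteria for generic bijective SCMs in which confounding is unrestricted within known groups of variables. In these models, confounding itself can replace monotonicity. For example, one scalar instrument generically identifies all counterfactuals of a treatment and an outcome of any dimensions. In all results, the competing models are nonparametric and need not be generic.

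## 1. Introduction

A counterfactual question asks what would have happened to an observed individual under another action. A fitted model answers it reliably only if all models that satisfy the same assumptions and fit the data give the same answer.

Chen & Du (2025) reduced this requirement to identifiability up to *exogenous isomorphism*, written $\sim_{\mathrm{EI}}$. They established it for TM-SCMs with independent exogenous variables. Both assumptions are restrictive. Observational data are usually confounded, and a vector-valued variable seldom has a natural triangular structure. Bijectivity alone fails for vector variables with independent noise (Nasr-Esfahany & Kiciman, 2023). With confounding, results are available for particular designs, such as instruments and back-door covariates. To our knowledge, neither class has had a counterpart of the complete identification theory for unrestricted SCMs (Tian & Pearl, 2002; Shpitser & Pearl, 2006).

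This paper provides one. Section 3 introduces *exogenous alignment*, a version of exogenous isomorphism for sets of variables. It also introduces the *blind set* of a node, which collects the exogenous variables that cannot be separated from the node's own.

Section 4 treats bijective SCMs (BSCMs) with no shape restriction, on quasi-Markovian diagrams. Theorem 4.3 decides which interventional distributions and counterfactual outcomes are generically identified. The whole model is generically identified exactly when all blind sets are trivial and every non-root vector variable *is confounded* with some other variable.

Section 5 treats TM-SCMs on all diagrams. Theorem 5.1 shows that blind sets are the only obstruction, on both the interventional and the counterfactual layer. Section 6 gives examples, including an identified effect with neither a valid instrument nor an adjustment set. Complete proofs are in Appendix A.

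## 2. Preliminaries

**Notation.** A *diagram* $\mathcal G$ consists of a directed acyclic graph and a set of bidirected edges on a finite set $\mathcal I$. Fix a causal order $\le$. Node $i$ has endogenous and exogenous values $v_i,u_i\in\mathbb R^{d_i}$.

The *family* of $i$ is $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$, and $\mathrm{an}^*(i)$ consists of $i$ and its ancestors. For $T\subseteq\mathcal I$, put
$$\mathrm{fa}(T)=\bigcup_{i\in T}\mathrm{fa}(i),\qquad Z(T)=\mathrm{fa}(T)\setminus T,\qquad T_{\le i}=\{j\in T:j\le i\}.$$
We call $T$ *connected* if the bidirected edges within $T$ connect it. Its connected components are its *districts*. The diagram is *quasi-Markovian* if every district of $\mathcal I$ is a bidirected clique (cf. Zaffalon et al., 2020).

### 2.1. Structural Causal Models

**Definition 2.1 (Smooth BSCM and TM-SCM).** A *BSCM on $\mathcal G$* has equations $V_i=f_i(V_{\mathrm{pa}(i)},U_i)$ such that:

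- each $f_i$ is $C^\infty$, and each $f_i(v_{\mathrm{pa}(i)},\cdot)$ is a diffeomorphism of $\mathbb R^{d_i}$;
- $P_U$ has a strictly positive density;
- $U_A$ and $U_{A'}$ are independent whenever $A,A'$ are disjoint and no bidirected edge joins them.

It is a *TM-SCM* if, in addition, the $\alpha$-th coordinate of $f_i$ depends on $u_i$ only through $u_{i,1},\dots,u_{i,\alpha}$. Strict monotonicity, with a constant signature, then follows from connectedness of the domain.

The third condition is the usual Markov property of a bidirected graph (Richardson, 2003). We describe mechanisms by their inverses $u_i=g_i(v_{\mathrm{fa}(i)})$. For each value $z$ of $v_{Z(T)}$, the map $g_T(z,\cdot):v_T\mapsto u_T$ is a diffeomorphism.

### 2.2. Counterfactual Identification

Let $X,Y\subseteq\mathcal I$ be disjoint. Given an observation $v$ and an intervention value $x$, let $v^*$ be the unique point with
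$$v^*_X=x,\qquad g_j(v^*)=g_j(v)\quad(j\notin X).$$
The *counterfactual map* of $(X,Y)$ is $(x,v)\mapsto v_Y^*$. Its *interventional distributions* are the laws of $v_Y^*$ for fixed $x$ and $v\sim P_V$.

A *competitor* of $\mathcal M$ is a model $\tilde{\mathcal M}$ in the same class, on the same diagram, with the same $P_V$. An object is *identified* at $\mathcal M$ if all competitors agree with $\mathcal M$ on it.

A competitor is exogenously isomorphic to $\mathcal M$ if $\tilde g_i=h_i\circ g_i$ for bijections $h_i$. The two models then agree on the entire counterfactual layer $\mathcal L_3$ (Chen & Du, 2025, Theorem 3.2). Agreement on $\mathcal L_3$ implies agreement on the interventional layer $\mathcal L_2$ and, by continuity and positivity, on all counterfactual maps.

### 2.3. Genericity

For linear models, "generic" means outside the zero set of a polynomial in the coefficients. We use the same notion with Taylor coefficients.

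**Definition 2.2 (Generic).** Let $\Delta$ be a nonzero polynomial in finitely many values and partial derivatives of the $g_i$ at a point $v$. Derivatives that vanish throughout the model class are excluded. We call $g$ *$\Delta$-nondegenerate* if $\Delta\ne0$ on a dense set of points $v$. A statement holds for *generic mechanisms* if, for some $\Delta$, it holds for all $\Delta$-nondegenerate $g$.

On a quasi-Markovian diagram we also use *generic models*. For each district $D$, specify $P_{U_D}$ by a triangular diffeomorphism $\kappa_D=(\kappa_j)_{j\in D}$, ordered by $\le$, that maps $U_D$ to a standard Gaussian. The polynomial may then also involve the values and derivatives of $\kappa_D$ at $g_D(v)$.

Finitely many conditions are combined by multiplying their polynomials. Competitors are subject only to Definition 2.1.

**Proposition 2.3.** For every $\Delta$, the nondegenerate $g$, respectively $(g,\kappa)$, form a residual and dense set in the strong Whitney $C^\infty$ topology.

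## 3. Exogenous Alignment

Fix $\mathcal M$ and a competitor. For $T\subseteq\mathcal I$, put $\Phi_z=\tilde g_T(z,\cdot)\circ g_T(z,\cdot)^{-1}$.

**Definition 3.1 (Matched and Aligned Sets).** $T$ is *matched* if $(\Phi_z)_\sharp P_{U_T}=\tilde P_{U_T}$ for every $z$. It is *aligned* if $\Phi_z$ does not depend on $z$, that is, if $\tilde g_T$ is a function of $g_T$.

Matching says that both models give $V_T$ the same law under every intervention on all other nodes. Exogenous isomorphism says that every singleton is aligned.

**Definition 3.2 (Blind Set).** For $i\in T$, put $T^0=\{k\in T:\mathrm{an}^*(k)\subseteq T\}$ and
$$B_T(i)=\{j\in T:\mathrm{fa}(j)\subseteq\mathrm{fa}(i)\}\ \cup\bigcup_{k\in\mathrm{pa}(i)\cap T^0}\mathrm{an}^*(k).$$
A connected set $T\ni i$ is *blind for $i$* if $B_T(i)=T$.

The two parts of $B_T(i)$ reflect two ways for a function of $v_{\mathrm{fa}(i)}$ to be a function of $u_T$. It can be a residual $u_j$ computed from that family, or the value of a parent with no ancestor outside $T$.

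**Proposition 3.3.** Each node $i$ has a largest blind set $S(i)$. It is found in at most $|\mathcal I|$ rounds by starting from the district of $i$ and repeatedly replacing $T$ by the district of $i$ in $B_T(i)$.

**Definition 3.4 (Unobstructed Pair).** Let $W$ be the set of nodes with a directed path to $Y$, possibly of length zero, that contains no node of $X$. The pair $(X,Y)$ is *unobstructed* if $S(i)\cap X=\emptyset$ for all $i\in W$.

**Theorem 3.5 (Descent of Alignment).** In either model class, the following holds for generic mechanisms, every exogenous distribution and every competitor. If $T$ is aligned and $i\in T$, then $B_T(i)$ is aligned.

**Sketch of proof.** The competitor's residual $\tilde u_i$ is a function of $u_T$ and also of $v_{\mathrm{fa}(i)}$. Its gradient in $u_T$ is therefore orthogonal to the derivatives of $g_T$ in every variable outside that family. Moving $z$ with $u_T$ fixed changes those derivatives and leaves the gradient unchanged. A Wronskian condition then forces the required components of the gradient to vanish. See Appendix A.2.

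## 4. Bijective SCM

In this section the diagram is quasi-Markovian, and competitors range over all BSCMs on it.

**Definition 4.1 (Core).** Starting from a district $T=D$, repeatedly delete a node $i\in T$ with $\mathrm{fa}(i)=\mathrm{fa}(T)$. The deleted nodes are *saturated*. The remaining set, possibly empty, is the *core* of $D$.

A deleted node is a child of all other remaining nodes, so the core is an initial segment of $D$. A node without bidirected edges is saturated.

**Theorem 4.2 (Alignment from Confounding).** For a generic model and every competitor, every core is aligned.

**Sketch of proof.** Dependence of $\Phi_z$ on $z$ produces a vector field that preserves the exogenous density. We restrict the resulting differential equation to a coordinate slice, of dimension $r$, on which each competing mechanism depends on at most $r-1$ variables. Taylor expansion to order $N$ gives order $N^r$ independent constraints on the density. The competitor has only $O(N^{r-1})$ coefficients with which to meet them. See Appendix A.3.

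### 4.1. Identification for BSCM

**Theorem 4.3 (Complete Criteria for BSCMs).** Let $\mathcal G$ be quasi-Markovian, with arbitrary dimensions $d_i$.

1. The interventional distributions of $(X,Y)$ are identified at generic models if and only if $(X,Y)$ is unobstructed.
2. The counterfactual map of $(X,Y)$ is identified at generic models if $(X,Y)$ is unobstructed and no saturated $i\in W$ with $d_i\ge2$ is a descendant of $X$. Otherwise it is non-identified at generic models.

**Corollary 4.4 (EI-ID without Monotonicity).** On a quasi-Markovian diagram, the following are equivalent.

- Generic BSCMs are $\sim_{\mathrm{EI}}$-identifiable.
- Generic BSCMs are $\sim_{\mathcal L_3}$-identifiable.
- $S(i)=\{i\}$ for every $i$, and every node with a parent and $d_i\ge2$ has a bidirected edge.

## 5. Triangular Monotonic SCM

Now the diagram is arbitrary, and competitors range over TM-SCMs. Uniqueness of Knothe–Rosenblatt (KR) transport makes every matched set aligned, so no genericity of the exogenous distribution is needed.

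### 5.1. Identification for TM-SCM

**Theorem 5.1 (Complete Criterion for TM-SCMs).** For any diagram, any dimensions and any disjoint $X,Y$, the following are equivalent.

- (a) $(X,Y)$ is unobstructed.
- (b) For generic mechanisms and every exogenous distribution, the counterfactual map of $(X,Y)$ is identified.
- (c) For generic mechanisms and every exogenous distribution, the interventional distributions of $(X,Y)$ are identified.

If (a) fails, every mechanism tuple in a nonempty open set admits a smooth exogenous density at which an interventional mean is not identified.

**Corollary 5.2 (EI-ID without Markovianity).** TM-SCMs with generic mechanisms are $\sim_{\mathrm{EI}}$-identifiable for every exogenous distribution if and only if $S(i)=\{i\}$ for all $i$. The same holds with $\sim_{\mathcal L_3}$ or $\sim_{\mathcal L_2}$ in place of $\sim_{\mathrm{EI}}$.

**Sketch of proof.** Sufficiency alternates district factorization, KR uniqueness and Theorem 3.5. For necessity, we make $\tilde u_i$ depend on an oscillating function of the other exogenous variables in $S(i)$. A finite-difference correction of the density makes this dependence vanish exactly in every proper marginal of $S(i)$. All the independences required by the diagram then hold in both models. See Appendix A.4.

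## 6. Examples and Neural SCMs

The table records whether the counterfactual map from $X$ to $Y$ is generically identified.

| Diagram | TM-SCM | BSCM |
|---|---|---|
| $X\to Y$ | yes | iff $d_Y=1$ |
| $X\to Y\leftrightarrow A$ | yes | yes |
| $Z\to X\to Y$, $X\leftrightarrow Y$ | yes | yes |
| the same, with $Z\to Y$ added | no | no |
| $X\to M\to Y$, $X\leftrightarrow Y$ | yes | iff $d_M=1$ |
| $M\to X\to Y$ pairwise confounded, $Z$ a parent of all three | yes | yes |
| $Z\to X\to Y$, $Z\leftrightarrow X\leftrightarrow Y$ | no | not quasi-Markovian |

The third row allows $d_Z=1$ with any $d_X,d_Y$. Genericity is needed there, since linear models with $d_X>d_Z$ are not identified. In the sixth row, $Z$ violates exclusion and $M$ violates exogeneity, yet together they identify the counterfactuals.

The results also apply to neural models with analytic activations. Consider a family that is jointly real-analytic in its inputs and in parameters from a connected open set. If $\Delta\ne0$ for one member at one point, analyticity makes almost every member nondegenerate. Those members are identified against all competitors, including ones outside the architecture.

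## 7. Related Works

**Counterfactual identifiability of invertible models.** Exogenous isomorphism, the two model classes and the Markovian result are from Chen & Du (2025). Lemma A.3 applies their KR argument to sets of nodes. Nasr-Esfahany et al. (2023) treat a scalar outcome with discrete treatment and instrument, and a vector outcome with a sufficiently variable back-door covariate. The second result, developed further by Braun et al. (2026), is the closest precursor of Theorem 4.2. It shows that a covariate can remove measure-preserving ambiguity, as in the second row of our table. Theorem 4.2 does not require a back-door covariate, and it handles all the unknown mechanisms of a core at once. Ribeiro et al. (2025) and Tan et al. (2026) study other shape restrictions.

**Nonseparable instrumental models.** Imbens & Newey (2009), Torgovitsky (2015) and D'Haultfœuille & Février (2015) obtain identification by varying an instrument while a first-stage rank is held fixed. Theorem 3.5 builds on this idea. Gunsilius (2023) uses Brenier maps in a multivariate model, and Braun et al. (2025) use triangular outcome mechanisms. Caetano & Escanciano (2021) identify several marginal effects from one instrument with the help of covariates.

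**Graphical criteria.** The factorization in Lemma A.1 is due to Tian & Pearl (2002). Proposition 3.3 follows the standard identification recursion built on it, with $B_T(i)$ in place of the ancestors of $i$. An obstruction in our sense yields a hedge (Shpitser & Pearl, 2006), but many hedges yield no obstruction. Hiding a discrepancy from all proper marginals is the idea behind their parity counterexamples, which we carry out here with prescribed smooth invertible mechanisms. For generic identification in linear models, see Foygel et al. (2012) and, for non-Gaussian noise, Tramontano et al. (2024).

## 8. Conclusion

Blind sets decide generic identifiability for TM-SCMs on all diagrams. Together with saturated nodes, they decide it for BSCMs on quasi-Markovian diagrams.

The results concern continuous variables, smooth mechanisms and positive densities, and they give no estimation rates. The negative half of Theorem 5.1 uses a specially constructed density satisfying Definition 2.1. It leaves room for identification under further assumptions on the noise, such as completeness (Chernozhukov & Hansen, 2005). A complete criterion for non-monotone BSCMs outside quasi-Markovian diagrams remains open.

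## Appendix A. Proofs

### A.1. Background and Preliminaries

**Proof of Proposition 2.3.** Regard each mechanism, or each scalar component of a triangular map, as a function of its own arguments. Diffeomorphisms form an open set in the strong topology, and that topology has the Baire property (Hirsch, 1976, Chapter 2). The parameter space is therefore a Baire space.

At a fixed $v$, the condition $\Delta\ne0$ is open. It is also dense, because adding a bump function times a small polynomial makes any prescribed small change to finitely many Taylor coefficients. For $(g,\kappa)$, perturb $g$ first and then perturb $\kappa$ at the new base point. Intersect these open dense sets over all rational $v$. ∎

**Lemma A.1.**

1. Unions of aligned sets are aligned, and aligned sets are matched.
2. $\mathcal I$ is matched. Initial segments and districts of a matched set are matched.
3. If $W$ is matched, the interventional distributions of $(X,Y)$ agree. Their counterfactual maps agree if $\tilde g_W(v^*)=\tilde g_W(v)$ for all $x,v$, where $v^*$ is computed in $\mathcal M$. This holds in particular if $W$ is aligned.

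*Proof.* (1) The claim about unions is immediate. If $\tilde g_T=\Phi\circ g_T$, then $\tilde P_{U_T}=(\tilde g_T)_\sharp P_V=\Phi_\sharp P_{U_T}$.

(2) Let $p_T$ be the density of $U_T$. Under intervention on the other nodes, $V_T$ has density
$$Q_T(v)=p_T(g_T(v))\prod_{i\in T}|\det\partial_{v_i}g_i(v)|.$$
This law is weakly continuous in $z$. Hence $T$ is matched if and only if $Q_T=\tilde Q_T$ almost everywhere. The function $Q_{\mathcal I}$ is the observational density. Integrating out the last node of $T$ repeatedly gives each $Q_{T_{\le i}}$.

Independence between the districts $D$ of $T$ gives $Q_{T_{\le i}}=\prod_DQ_{D_{\le i}}$. Therefore
$$Q_D=\prod_{i\in D}Q_{T_{\le i}}/Q_{T_{<i}}$$
almost everywhere, in both models.

(3) We have $Y\subseteq W$ and $Z(W)\subseteq X$. Thus $Q_W$ is the interventional density of $V_W$. The equations indexed by $W$, together with $v_X^*=x$, determine $v_W^*$ uniquely in each model. Finally, $g_W(v^*)=g_W(v)$. ∎

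### A.2. Exogenous Alignment

**Proof of Proposition 3.3.** The set $B_T(i)$ contains $i$, is contained in $T$, and increases with $T$. The iteration therefore decreases to a blind set. If a blind set $S$ is contained in $T$, then $S=B_S(i)\subseteq B_T(i)$. Since $S$ is connected, it survives the next round. ∎

Every node of $S(i)$ has a directed path to $i$ within $S(i)$. Consequently,
$$(X,Y)\text{ unobstructed}\quad\Longrightarrow\quad S(i)\subseteq W\text{ for all }i\in W.\tag{1}$$

**Proof of Theorem 3.5.** Fix $T$ and put $T^1=T\setminus T^0$.

*Step 1: the polynomial.* Given $v$, define a curve $v(t)$ through it by adding $t$ to every coordinate of $v_{Z(T)}$ and keeping $g_T(v(t))=g_T(v)$. Since $v_{T^0}$ is a function of $u_{T^0}$, it is constant along this curve.

For $k\in\mathrm{fa}(T)$, write $\partial_k=\partial/\partial v_{k,1}$ and
$$\Lambda_k=\{(j,\alpha):j\in T^1,\ k\in\mathrm{fa}(j),\ 1\le\alpha\le d_j\}.$$
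When $\Lambda_k\ne\emptyset$, define
$$\Delta_{T,k}(v)=\det\left(\frac{d^r}{dt^r}\Big|_{t=0}\partial_kg_{j,\alpha}(v(t))\right)_{1\le r\le|\Lambda_k|,\ (j,\alpha)\in\Lambda_k}.$$
By implicit differentiation, this is a rational function of derivatives of $g$ at $v$. Its denominator is a power of $\det\partial_{v_T}g_T$.

We show that it is nonzero by exhibiting a triangular germ at $v=0$. Each $j\in T^1$ has a parent $\pi(j)\in T^1\cup Z(T)$. Choose a bijection $n:\Lambda_k\to\{1,\dots,|\Lambda_k|\}$. Put $g_j=v_j$ for $j\in T^0$. For $j\in T^1$, put
$$g_{j,\alpha}=v_{j,\alpha}-v_{\pi(j),1}+\lambda_j\,v_{j,1}^{\,n(j,\alpha)},\qquad
\lambda_j=\begin{cases}v_{k,1}&k\in T^0,\\ v_{j,1}-v_{\pi(j),1}&k=j,\\ v_{k,1}-v_{j,1}&\text{otherwise},\end{cases}$$
omitting the last term of $g_{j,\alpha}$ if $k\notin\mathrm{fa}(j)$.

The Jacobian in $v_T$ is unipotent at $0$. On the curve $v(t)$, all coordinates in $T^1\cup Z(T)$ equal $t$, and those in $T^0$ equal $0$. Along it, $\lambda_j=0$ and $\partial_k\lambda_j=1$. Hence $\partial_kg_{j,\alpha}(v(t))=\text{const}+t^{n(j,\alpha)}$, and the determinant is nonzero.

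Let $\Delta$ be the product of the numerators of all the $\Delta_{T,k}$, and assume that $g$ is $\Delta$-nondegenerate.

*Step 2: dependence of $\tilde u_i$.* Let $T$ be aligned. Write a coordinate of $\tilde g_i$ as $\varphi\circ g_T$, where $\varphi$ is a coordinate of the smooth map $\Phi_z$. For $k\in\mathrm{fa}(T)\setminus\mathrm{fa}(i)$ we have $\partial_k\tilde g_i=0$. With $u=g_T(v)$, this gives
$$\sum_{j\in T}\sum_\alpha\frac{\partial\varphi}{\partial u_{j,\alpha}}(u)\,\partial_kg_{j,\alpha}(v(t))=0\quad\text{for all }t.$$
The terms outside $\Lambda_k$ are constant in $t$. Differentiating in $t$ shows that $\partial\varphi/\partial u_{j,\alpha}(u)=0$ for $(j,\alpha)\in\Lambda_k$ wherever $\Delta_{T,k}(v)\ne0$. By continuity this holds everywhere.

Thus $\varphi$ depends only on $u_{T^0}$ and $u_R$, where $R=\{j\in T^1:\mathrm{fa}(j)\subseteq\mathrm{fa}(i)\}$. Change coordinates from $u_{T^0}$ to $v_{T^0}$, and write $\varphi=\varphi'(v_{T^0},u_R)$. For $k\in T^0\setminus\mathrm{fa}(i)$, neither $\tilde g_i$ nor $g_R$ depends on $v_k$. The map $v\mapsto(v_{T^0},g_R(v))$ is onto, so $\varphi'$ does not depend on $v_k$ either.

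Therefore $\tilde u_i$ is a function of $u_R$ and $v_{T^0\cap\mathrm{fa}(i)}$. Both are functions of $u_{B_T(i)}$.

*Step 3: closure.* We claim that $j\in B_T(i)$ implies $B_T(j)\subseteq B_T(i)$. If $\mathrm{fa}(j)\subseteq\mathrm{fa}(i)$, then $\mathrm{pa}(j)\subseteq\mathrm{pa}(i)$, and the claim follows from the definition. If $j\in\mathrm{an}^*(k)$ with $k\in\mathrm{pa}(i)\cap T^0$, then $B_T(j)\subseteq\mathrm{an}^*(j)\subseteq\mathrm{an}^*(k)$.

Applying Step 2 to every $j\in B_T(i)$ shows that $B_T(i)$ is aligned. ∎

**Tools for the converse statements.** A hat denotes the last coordinate of a vector, and $e_j$ is the last basis vector of $\mathbb R^{d_j}$. Define triangular *reference mechanisms*
$$g_j^0(v)=v_j-e_j\sum_{k\in\mathrm{pa}(j)}\hat v_k.$$
We also regard $v^*$ as a function of $x$ and $u=g(v)$. For $i\in W$, fix $y\in Y$ reachable from $i$ by a directed path avoiding $X$. At $g^0$,
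$$\nabla_{u_i}\hat v_y^*=\nu e_i,\tag{2}$$
where $\nu\ge1$ is the number of such paths.

We will replace $g_i$ by $\phi_\omega\circ g_i$, where $\phi_\omega$ is a smooth family of diffeomorphisms and $\omega$ is a smooth function of $v_{\mathrm{pa}(i)}$. We take $\tilde P_U=\tilde g_\sharp P_V$. The new model has the same $P_V$, so it is a competitor if it stays in the model class. Nodes before $i$ are unaffected. Its counterfactual is therefore the old one with the substitution
$$u_i\ \longmapsto\ \phi_{\omega(v^*)}^{-1}\big(\phi_{\omega(v)}(u_i)\big).\tag{3}$$

**Lemma A.2.** Suppose that $i\in W$ and that $T=S(i)$ meets $X$. Let $T'=T\setminus\{i\}$, let $m_0$ be the last node of $T\cap X$, and put
$$\theta(v)=\sum_{j\in T':\ \mathrm{fa}(j)\subseteq\mathrm{fa}(i)}\hat g_j(v)+\sum_{k\in\mathrm{pa}(i)\cap T^0}\hat v_k.$$
Then $\theta$ is a function of $v_{\mathrm{pa}(i)}$, and also a function of $u_{T'}$. At $g^0$, it equals $\theta^0=\sum_{m\in T'}n_m\hat u_m$ for positive integers $n_m$, and $\partial\theta(v^*)/\partial\hat x_{m_0}=n_{m_0}$.

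*Proof.* Each summand has both stated dependences. At $g^0$, $\hat v_k$ is a combination of the $\hat u_m$, $m\in\mathrm{an}^*(k)$, with positive integer coefficients. Every $m\in T'$ occurs in $\theta^0$ because $B_T(i)=T$.

Now write $\theta(v^*)=\sum_mn_m\hat g_m^0(v^*)$. The terms with $m\notin X$ do not depend on $x$. The terms with $m<m_0$ do not depend on $x_{m_0}$. The only remaining term is $m=m_0$, and its derivative is $n_{m_0}$. ∎

### A.3. Bijective SCM

**Proof of Theorem 4.2.** Let $C$ be a nonempty core. It is matched by Lemma A.1, and $\ell=\log p_C$ is smooth. If $Z(C)=\emptyset$, there is nothing to prove. Otherwise, fix a scalar coordinate $\zeta$ of $z$. It suffices to show that generically $\partial_\zeta\Phi_z=0$ for all competitors.

*Step 1: a differential equation.* The maps $\Phi_z^{-1}\circ\Phi_{z'}$ preserve $p_C$. Differentiate their change-of-variables identity at $z'=z$ in the direction $\zeta$. For $\eta=(\partial_u\Phi_z)^{-1}\partial_\zeta\Phi_z$, this gives $\eta\cdot\nabla\ell+\operatorname{div}_u\eta=0$.

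Put $J=\partial_{v_C}g_C$ and $\tilde J=\partial_{v_C}\tilde g_C$. In the coordinates $v$, the equation reads
$$\eta(v)\cdot\nabla\ell(g_C(v))+c(v)=0,\tag{4}$$
where
$$\eta=J\tilde J^{-1}\partial_\zeta\tilde g_C-\partial_\zeta g_C,\qquad c=\operatorname{tr}\big((\partial_{v_C}\eta)J^{-1}\big).$$
Both $\eta$ and $c$ are fixed rational expressions in first and second derivatives of $g_j$ and $\tilde g_j$, $j\in C$. Their denominators are products of powers of $\det J$ and $\det\tilde J$.

*Step 2: a slice.* We choose $E\subseteq\mathrm{fa}(C)$, of size $r\ge2$, that is contained in no family $\mathrm{fa}(j)$ with $j\in C$. For $t\in\mathbb R^E$, let $\iota(t)$ be $v$ with $t_k$ added to $\hat v_k$ for each $k\in E$. We also arrange that $g_C\circ\iota$ is an immersion at $0$.

- If no such family contains $C$, take $E=C$. The map is an immersion because $J$ is invertible.
- Otherwise the last node $i$ of $C$ satisfies $C\subseteq\mathrm{fa}(i)$. Since $C$ is a core, some $j\in C\setminus\{i\}$ has a parent $k\notin\mathrm{fa}(i)$. Take $E=\{i,k\}$. No family of a node of $C$ contains $E$, since $i$ has no child in $C$. We have $\partial g_j/\partial\hat v_i=0$ and $\partial g_i/\partial\hat v_i\ne0$. Thus the map is an immersion wherever $\partial g_{j,1}/\partial\hat v_k\ne0$. Include this derivative as a factor of the nondegeneracy polynomial.

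*Step 3: counting coefficients.* Fix an integer $N$ and consider three vectors:

- $\mathsf g$ lists the derivatives of $g_C$ at $v$ of orders $1,\dots,N+2$;
- $\mathsf l$ lists the derivatives of $\ell$ at $g_C(v)$ of orders $1,\dots,N+1$;
- $\mathsf a$ lists the Taylor coefficients at $t=0$, up to order $N$, of the restrictions to the slice of all first and second derivatives of the $\tilde g_j$, $j\in C$.

Each function in the last item depends on at most $r-1$ of the variables $t_k$. After omitting the coefficients that must vanish for this reason,
$$\dim\mathsf a\le K\binom{N+r-1}{r-1},$$
with $K$ independent of $N$.

Restrict (4) to the slice and expand to order $N$. This gives $\binom{N+r}{r}$ equations
$$\mathsf A(\mathsf g,\mathsf a)\,\mathsf l+\mathsf b(\mathsf g,\mathsf a)=0\tag{5}$$
whose coefficients are rational functions.

Suppose that $\eta(v)\ne0$ and that $g_C\circ\iota$ is an immersion at $0$. We claim that $\mathsf A$ has full row rank. Locally the slice is embedded in $u_C$-space. So $\eta\circ\iota$ extends to a nonvanishing vector field $\bar\eta$ near $g_C(v)$, and any prescribed polynomial in $t$ extends to a smooth function $\psi$. Integration along the flow of $\bar\eta$ gives a local solution of $\bar\eta\cdot\nabla\ell'=\psi$. The matrix $\mathsf A$ maps the derivatives of $\ell'$ to the coefficients of the prescribed polynomial, which proves the claim.

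Let $\Sigma$ be the set of all $(\mathsf g,\mathsf a,\mathsf l)$ for which the denominators are nonzero, $\mathsf A$ has full row rank, and (5) holds. This set is semialgebraic and is an affine bundle over an open set of pairs $(\mathsf g,\mathsf a)$. Hence
$$\dim\Sigma\le\dim\mathsf g+\dim\mathsf l+K\binom{N+r-1}{r-1}-\binom{N+r}{r}.$$
Choose $N$ with $(N+r)/r>K$. Then $\dim\Sigma<\dim\mathsf g+\dim\mathsf l$.

Projection does not increase semialgebraic dimension, and a semialgebraic set has the same dimension as its Zariski closure (Bochnak et al., 1998, §2.8). So a nonzero polynomial $\Delta(\mathsf g,\mathsf l)$ vanishes on the projection of $\Sigma$. It does not depend on the competitor.

Wherever $\Delta$ and the factor from Step 2 are nonzero, every competitor has $\eta(v)=0$. If these points are dense, then $\eta\equiv0$.

*Step 4: passage to $\kappa$.* Since $C$ is an initial segment of its district,
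$$\ell=-\tfrac12|\kappa_C|^2+\log|\det\partial\kappa_C|+\text{const}.$$
Thus $\mathsf l$ is a rational function of the values and derivatives of $\kappa_C$. Every value of $\mathsf l$ arises from a triangular germ. Indeed, take $\kappa_C$ to be the identity except in its last scalar coordinate, and solve the displayed equation locally as a first-order ODE for that coordinate. Substitution into $\Delta$ therefore gives a nonzero rational function, whose numerator is the required polynomial. Multiply over all $C$ and $\zeta$. ∎

**Proof of Theorem 4.3.**

*Sufficiency in (1).* Let $D$ be a district with core $C$, and let $i\in C$. The set $B_C(i)$ is connected because $D$ is a clique, and it is blind for $i$ by its definition. Also $S(i)\subseteq D_{\le i}\subseteq C$, so $S(i)=B_{S(i)}(i)\subseteq B_C(i)$. Thus $S(i)=B_C(i)$. By Theorems 4.2 and 3.5, it is aligned. For a saturated node $i$, we have $S(i)=D_{\le i}$.

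Suppose that $(X,Y)$ is unobstructed. If $W\cap D\subseteq C$, then by (1) it is a union of aligned sets. Otherwise its last node $i$ is saturated, and $W\cap D=D_{\le i}$. In either case $W\cap D$ is matched. Since $Q_W=\prod_DQ_{W\cap D}$ in both models, $W$ is matched. Apply Lemma A.1(3).

*Sufficiency in (2).* We prove $\tilde g_i(v^*)=\tilde g_i(v)$ for $i\in W$ by induction along $\le$.

If $i$ belongs to a core, this follows from the alignment of $S(i)\subseteq W$. If $i$ is not a descendant of $X$, then $v^*_{\mathrm{fa}(i)}=v_{\mathrm{fa}(i)}$.

In the remaining case, $i$ is saturated and scalar. Put $A=D_{<i}\subseteq W$. After changing signs, assume that $g_i$ and $\tilde g_i$ increase in $v_i$. Both $A$ and $A\cup\{i\}$ are matched. Integrating $Q_{A\cup\{i\}}/Q_A$ in its last variable from $-\infty$ to $v_i$ gives, for almost every $v$,
$$F\big(g_i(v)\mid g_A(v)\big)=\tilde F\big(\tilde g_i(v)\mid\tilde g_A(v)\big).$$
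Here $F$ and $\tilde F$ are strictly increasing versions of the conditional distribution functions of $U_i$ given $U_A$ in the two models.

The map $(x,v)\mapsto v^*$ is a projection composed with diffeomorphisms, so preimages of null sets are null. For almost every $(x,v)$, the identity therefore holds at both $v$ and $v^*$. Its left side is the same at these two points, and so is $\tilde g_A$ by induction. Hence $\tilde g_i(v^*)=\tilde g_i(v)$ almost everywhere, and everywhere by continuity. Apply Lemma A.1(3).

*Failure for an obstructed pair.* Take $i,\theta,m_0$ from Lemma A.2, and replace $g_i$ by $g_i+t\theta e_i$. This transforms $U_D$ by a diffeomorphism and leaves the other districts unchanged. It therefore gives a competitor for every $t$.

By (3), the competitor's counterfactual adds $t(\theta(v)-\theta(v^*))$ to $\hat u_i$. Consider the mixed derivative of its outcome $\hat v_y^*$ in $t$ and $\hat x_{m_0}$. At $t=0$ and $x=v_X$, this equals
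$$-\frac{\partial\hat v_y^*}{\partial\hat u_i}\cdot\frac{\partial\theta(v^*)}{\partial\hat x_{m_0}}.$$
It is a rational function of the first derivatives of $g$ at $v$, with value $-\nu n_{m_0}\ne0$ at $g^0$. So at generic models the counterfactual map depends on $t$.

For part (1), take $g=g^0$ and $t=1$. Choose $x$ and $u^0$ at which the two outcomes differ, and take $\kappa(u)=(u-u^0)/\varepsilon$. For small $\varepsilon$, the two interventional expectations of $\arctan\hat v_y^*$ differ.

These expectations are continuous under locally uniform convergence of $(g,\kappa)$. Indeed, inversion of homeomorphisms of Euclidean space is continuous in that topology (Arens, 1946), and dominated convergence applies under the standard Gaussian. Identification therefore fails on a nonempty open set. By Proposition 2.3, it does not hold generically.

*Failure at a saturated vector node.* Let $i\in W\cap D$ be saturated, with $d_i\ge2$, and a descendant of $X$. Choose a directed path from some $m\in X$ to $i$ that contains no other node of $X$. Let $l$ be its penultimate node.

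For every saturated $j\in D$, replace $g_j$ by $g_j'=\kappa_j\circ g_{D_{\le j}}$. This is a function of $v_{\mathrm{fa}(j)}$, so the result is a competitor. Its noise $U_i'$ is standard Gaussian and independent of all its other exogenous variables.

Let $O(s)$ rotate the last two coordinates by the angle $s$, and replace $g_i'$ by $O(t\hat v_l)g_i'$. Since $V_l$ is a function of the other exogenous variables, their joint law with $U_i'$ is unchanged. We again have a competitor for every $t$.

By (3), the mixed derivative of its outcome in $t$ and $\hat x_m$, at $t=0$ and $x=v_X$, is
$$-\frac{\partial\hat v_l^*}{\partial\hat x_m}\ \nabla_{u_i'}\hat v_y^*\cdot O'(0)u_i',$$
computed in the primed model. This is a rational function of the values and first derivatives of $g$ and $\kappa$. At $g^0$ and $\kappa=\mathrm{id}$, it is a nonzero multiple of $u_{i,d_i-1}$ by (2). So at generic models these competitors have different counterfactual maps. ∎

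**Proof of Corollary 4.4.** Apply Theorem 4.3(2) to $X=\mathrm{pa}(i)$ and $Y=\{i\}$. This pair is unobstructed exactly when $S(i)=\{i\}$. If all blind sets are trivial, the saturated nodes are exactly the singleton districts. The graphical condition of the corollary therefore says that all these pairs satisfy the condition of Theorem 4.3(2).

If it fails, $\mathcal L_3$ is generically non-identified. If it holds, then $\tilde f_i(x,\tilde g_i(v))=f_i(x,g_i(v))$ for all $i,x,v$. Taking $x=0$ gives $\tilde g_i=h_i\circ g_i$ with $h_i=\tilde g_i(0,f_i(0,\cdot))$. ∎

### A.4. Triangular Monotonic SCM

**Lemma A.3.** Between TM-SCMs, every matched set is aligned.

*Proof.* The map $\Phi_z^{-1}\circ\Phi_{z'}$ is triangular and preserves $P_{U_T}$. Its diagonal derivatives never vanish and equal $1$ when $z'=z$, so they are positive.

Suppose that it fixes the first $\alpha-1$ coordinates. For almost every value of those coordinates, its $\alpha$-th coordinate is an increasing map that preserves a positive density on $\mathbb R$, and so is the identity. Induction and continuity give $\Phi_z=\Phi_{z'}$. ∎

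**Proof of Theorem 5.1.**

*(a) implies (b).* The district of $i$ is matched, and hence aligned. If $T$ is aligned, then $B_T(i)$ is aligned by Theorem 3.5. Its district containing $i$ is then matched by Lemma A.1 and aligned by Lemma A.3. By Proposition 3.3, $S(i)$ is aligned. By (1), $W=\bigcup_{i\in W}S(i)$ is aligned. Apply Lemma A.1(3).

*(b) implies (c).* Push $P_V$ forward by the counterfactual map.

*(c) implies (a).* Suppose that $(X,Y)$ is obstructed, and use the notation of Lemma A.2. Let $g$ be any triangular mechanisms with $\sup_v|g_j-g_j^0|\le\varepsilon$ for all $j$. For a sufficiently small fixed $\varepsilon$, we construct an exogenous density and a competitor with a different interventional mean. This proves the last assertion of the theorem, and refutes (c) by Proposition 2.3.

We have $|f_j-f_j^0|\le\varepsilon$, and the $f_j^0$ are linear. Induction along $\le$ shows that $v$, $v^*$, $\theta(v)$ and $\theta(v^*)$, as functions of $(x,u)$, are uniformly within $O(\varepsilon)$ of their reference values.

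*Step 1: one-dimensional ingredients.* Let $\mu$ be the convolution of the uniform density on $[0,2]$ with the standard logistic density, and let $F$ be its distribution function. Then $\mu$ is smooth and positive, $|\mu'|\le\mu$, and $\mu'<0$ on $(1,\infty)$.

Choose a nonzero smooth $\beta\ge0$, supported in $(2,3)$, with $|\beta'|<\mu$. For $|t|\le1$, define an increasing diffeomorphism $\phi_t$ by
$$\phi_t^{-1}(s)=F^{-1}\big(F(s)+t\beta(s)\big).$$
It is the identity outside $[2,3]$, and it pushes $\mu$ to $\mu+t\beta'$. Since $F^{-1}$ is strictly convex on $F([2,3])$,
$$M(t):=\int(\phi_t^{-1}(s)-s)\mu(s)\,ds\quad\text{satisfies}\quad M(t)+M(-t)>0\ \text{ for }t\ne0.\tag{6}$$

Choose a smooth compactly supported $\sigma$ with $\int\sigma=0$ and $\sigma=\mu$ on $[2,3]$. Then $\phi_t$ pushes the signed density $\sigma$ to $\sigma+t\beta'$.

Finally, put $a=1/|T|$. Choose a smooth $H:\mathbb R\to[-1,1]$ with $H(s+1)=-H(s)$ and $H=1$ on $[a/4,1-a/4]$.

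*Step 2: an exact correction.* Write $w=u_{T'}$. Let $\rho(w)$ be the product of $\mu$ over all its scalar coordinates. Put $h=H(\theta)$ and $h^0=H(\theta^0)$, as functions of $w$. We construct a smooth $\delta(w)$ with $|\delta|\le O(\varepsilon)\rho$ such that
$$\int\delta\,d\hat u_m=0,\qquad\int(\rho+\delta)h\,d\hat u_m=0\qquad\text{for all }m\in T'.\tag{7}$$

Since $n_m$ is a positive integer, $\int_0^2H(n_ms+b)\,ds=0$ for every $b$. The choice of $\mu$ therefore gives $\int\rho h^0\,d\hat u_m=0$.

Put $q=\rho(h-h^0)$, so that $|q|\le O(\varepsilon)\rho$. Take $\varepsilon$ small enough that $|\theta-\theta^0|\le a/8$. Wherever $\operatorname{dist}(\theta^0,\mathbb Z)\ge3a/8$, we have
$$h=h^0=(-1)^{\lfloor\theta^0\rfloor}\qquad\text{and}\qquad q=0.$$
Define $\bar q=(-1)^kq$, where $k$ is the integer nearest to $\theta^0$. This function is smooth, because $q$ vanishes near the points where $k$ changes.

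Let $\tau_m^\pm$ translate a function by $\pm a/n_m$ in the coordinate $\hat u_m$. This shifts the values of $\theta^0$ on its support by $\pm a$. Set
$$\Pi_\pm=\prod_{m\in T'}(1-\tau_m^\pm),\qquad\delta=\tfrac12(\Pi_+-\Pi_-)\bar q.$$
The bound on $\delta$ follows from $|\mu'|\le\mu$. The factor $1-\tau_m^\pm$ gives the first identity in (7).

Each term of $\Pi_+-1$ is a signed product of between $1$ and $|T|-1$ translations. It moves the part of $\bar q$ near $\theta^0=k$ into
$$k+5a/8\le\theta^0\le k+1-5a/8,$$
where $h=(-1)^k$. Each term of $\Pi_--1$ moves that part into the corresponding interval between $k-1$ and $k$, where $h=-(-1)^k$. Hence $h\,(\Pi_\pm-1)\bar q=\pm(\Pi_\pm-1)q$, and
$$(\rho+\delta)h=\rho h^0+q+h\delta=\rho h^0+\tfrac12(\Pi_++\Pi_-)q.$$
This gives the second identity in (7).

*Step 3: the two models.* Put $s=\hat u_i$. Give $(w,s)$ the density
$$p(w,s)=\rho(w)\mu(s)+\delta(w)\sigma(s),$$
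which is positive for small $\varepsilon$. Let all other scalar exogenous coordinates have law $\mu$ and be independent of each other and of $(w,s)$.

Define $\tilde g$ by replacing $\hat g_i$ with $\phi_{H(\theta)}(\hat g_i)$. These mechanisms are triangular, and they respect the diagram because $\theta$ is a function of $v_{\mathrm{pa}(i)}$. The new density is
$$\tilde p(w,s)=p(w,s)+(\rho+\delta)(w)\,h(w)\,\beta'(s).$$
By (7) and $\int\sigma=\int\beta'=0$, integrating out any one $\hat u_m$, $m\in T$, leaves a product of copies of $\mu$ in both models.

Let $A,A'$ be disjoint sets joined by no bidirected edge. If $T\not\subseteq A\cup A'$, the marginal on $A\cup A'$ is a product density. Otherwise the connected set $T$ lies within $A$ or within $A'$, and all coordinates outside $T$ are independent. In both cases $U_A$ and $U_{A'}$ are independent, in both models. So both are TM-SCMs on $\mathcal G$, with the same $P_V$.

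*Step 4: the interventional means.* Let $\Gamma_g(x)$ be the competitor's interventional mean of $\hat V_y$ minus that of the original model. Put $h^*=H(\theta(v^*))$. At $g^0$ we have $\delta=0$, and (2) and (3) give
$$\Gamma_{g^0}(x)=\nu\,\mathbb E\big[\phi_{h^*}^{-1}(\phi_h(\hat U_i))-\hat U_i\big].$$
The variable $h^*$ depends only on the $U_j$ with $j<i$ and $j\notin X$. These exclude $U_{m_0}$. By the marginal property of $\tilde p$, the variable $\phi_h(\hat U_i)$ has law $\mu$ and is independent of $h^*$. Thus
$$\Gamma_{g^0}(x)=\nu\,\mathbb E[M(h^*)].$$

By Lemma A.2, we can choose $x$ so that $h^*\ne0$ at $u=0$, and hence with positive probability. Adding $1/n_{m_0}$ to $\hat x_{m_0}$ replaces $h^*$ by $-h^*$. By (6), $\Gamma_{g^0}$ is positive at one of these two values of $x$. Fix that value.

At $g^0$, the difference between the two counterfactual outcomes is bounded in $u$. Passing to $g$ changes this difference uniformly by $O(\varepsilon)$, and changes the exogenous density by a factor $1+O(\varepsilon)$. Therefore $\Gamma_g(x)=\Gamma_{g^0}(x)+O(\varepsilon)>0$ for small $\varepsilon$. ∎

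**Proof of Corollary 5.2.** If $S(i)=\{i\}$ for all $i$, the proof that (a) implies (b) aligns every singleton. This gives $\sim_{\mathrm{EI}}$, and hence $\sim_{\mathcal L_3}$ and $\sim_{\mathcal L_2}$. If $S(i)\ne\{i\}$, the pair $(S(i)\setminus\{i\},\{i\})$ is obstructed, and Theorem 5.1 excludes even $\sim_{\mathcal L_2}$-identifiability. ∎
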